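# On the Width Needed for Generalization in Neural Networks with Quadratic Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

A shallow network with quadratic activation can be trained to global optimality on $n$ samples once it has about $\sqrt{2n}$ hidden nodes and the loss is slightly perturbed. The accompanying guarantee on the test loss, however, has accuracy only $n^{-1/2}$. We ask what width this accuracy requires. For smooth convex losses, bounded inputs and bounded weights, we show that every local minimum of width $k$ is within $O(k^{-2})$ of the best network of any width, whatever the dimension and the sample size. The best network of width $k$ is within $O(k^{-3})$. Both rates are sharp, and gradient flow from a small random initialization can stall at $k^{-2}$ even when the labels come from two neurons. Adding a small deterministic penalty brings *every* local minimum to the rate $k^{-3}$. As a result, width of order $n^{1/4}$ is necessary and sufficient for all local minima to reach test accuracy $n^{-1/2}$ under ordinary weight decay. With the penalty, width of order $n^{1/6}$ suffices, and no method can use less.

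## 1 Introduction

Wide neural networks are easier to train than narrow ones, and networks with quadratic activation are one of the few models where this can be proved for arbitrary data. Such a network computes
$$f(x,W)=\sum_{j=1}^k\langle w_j,x\rangle^2=\|Wx\|^2,$$
where $w_1,\dots,w_k$ are the rows of $W\in\mathbb R^{k\times d}$. Given samples $(x_i,y_i)_{i=1}^n$ and a convex loss $\ell$, training with weight decay minimizes
$$L(W)=\frac1n\sum_{i=1}^n\ell(f(x_i,W),y_i)+\frac\lambda2\|W\|_F^2. \tag{1}$$
Du and Lee (2018) proved two results about this problem.

- **Optimization.** If $k(k+1)/2>n$ and $C\succeq0$ is an arbitrarily small random matrix, then almost surely all local minima of $L_C(W)=L(W)+\langle C,W^\top W\rangle$ are global. No perturbation is needed if $k\ge d$.
- **Generalization.** On a Frobenius ball, training and test loss differ by $\widetilde O(n^{-1/2})$, at every width.

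The first result pays for an optimization error of zero, while the second cannot distinguish zero from $n^{-1/2}$. This leads to our question: *how wide must the network be for its optimization error to fall below its statistical error?* To answer it, we need to know how bad local minima can be at widths far below $\sqrt{2n}$.

### 1.1 Main Contributions

**Local minima improve at the rate $k^{-2}$.** Every local minimum of (1) has excess loss $O(k^{-2})$ relative to networks of any width (Theorem 3.1). The data enter the bound through a single fourth moment, the same one that controls the Rademacher complexity in Du and Lee (2018). The exponent cannot be improved, even for gradient flow from random initialization (Theorem 3.3).

**Global minima improve at the rate $k^{-3}$, and local search can attain it.** We add a penalty of size $k^{-3}$ that makes different neurons decay at slightly different speeds. Every local minimum of the new objective has excess loss $O(k^{-3})$ in the original problem (Theorem 3.2). In the worst case no network of width $k$ does better (Theorem 4.2).

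**Sharp widths for generalization.** These rates determine the width needed for excess test loss $O(n^{-1/2})$ (Theorems 4.1 and 4.2). The table gives worst-case orders over all dimensions, with the scale of the inputs, weights and loss fixed.

| Solutions considered | Excess loss | Width needed |
|---|---|---|
| All local minima of (1) | $\Theta(k^{-2})$ | $\Theta(n^{1/4})$ |
| All local minima, with the penalty | $\Theta(k^{-3})$ | $\Theta(n^{1/6})$ |
| Best network of width $k$ | $\Theta(k^{-3})$ | $\Theta(n^{1/6})$ |

### 1.2 Organization

Section 2 fixes notation. Section 3 states the results on optimization and Section 4 those on generalization. All proofs are in Section 5, and Section 6 lists open questions.

### 1.3 Related Works

The width $\sqrt{2n}$ comes from rank bounds for semidefinite programs (Barvinok, 1995; Pataki, 1998). Near this width, factorized problems have no spurious local minima for generic or smoothed costs (Boumal et al., 2016; Du and Lee, 2018; Bhojanapalli et al., 2018; Cifuentes and Moitra, 2022). Without smoothing, spurious points can persist at much larger widths (Bhojanapalli et al., 2018; O'Carroll et al., 2022). Our lower bounds borrow a mechanism from the example of Bhojanapalli et al., in which a useful column cannot grow because its inner products with the other columns are penalized. We arrange this to produce the largest possible loss, and we show that gradient flow builds the obstruction by itself.

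For arbitrary data at smaller widths, the guarantees we know for local minima have order $1/k$. Mei et al. (2017) prove such a bound for Max-Cut type programs, and McRae (2025) proves one for least squares with semidefinite measurements. Bhojanapalli et al. (2018) bound the optimality gap through $\sigma_k(W)^2$, which is at most $\|W\|_F^2/k$. We use the same rank-one test directions, which go back to the optimality of rank-deficient solutions (Burer and Monteiro, 2005; Journée et al., 2010). The extra factor $1/k$ comes from combining all $k$ directions through Bessel's inequality. Stronger conclusions hold under restricted isometry (McRae and Zhang, 2026), and Girardin et al. (2026) derive scaling laws in the width for a teacher model with power-law spectrum. We make neither assumption.

For the best network of width $k$, sampling and greedy methods give excess loss $O(1/k)$ (Barron, 1993; Livni et al., 2014). The improved exponents of Makovoz (1996) and Siegel and Xu (2021) for other activations return to this rate as $d$ grows. For quadratic activation and realizable least squares, truncating the singular value decomposition gives $O(k^{-2})$. We are not aware of an earlier dimension-free rate $k^{-3}$.

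Unequal weights are a classical way to break rotational symmetry (Brockett, 1991), and Bao et al. (2020) use non-uniform weight decay to recover ordered principal components. We use the same device for a different purpose, which is to force one neuron to vanish.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The average over the training set is $\mathbb E_n$. The unregularized training and test losses are $L_{tr}$ and $L_{te}$.

Throughout, $\lambda\ge0$, and $\ell\ge0$ is $C^2$ in its first argument with $0\le\ell''\le\beta$ for some $\beta>0$. We fix $b>0$ with $\mathbb E_n\|x\|^4\le b^4$ and put
$$s=\big\|\mathbb E_n(xx^\top)^2\big\|_2\le b^4 .$$

**Definition 2.1.** A *second-order point* of a function is a point with zero gradient and positive semidefinite Hessian.

Every local minimum is a second-order point. Every other critical point is either a second-order point or a strict saddle.

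The loss (1) is a convex function of $W^\top W$. Its gradient in that variable is $S=\mathbb E_n[\ell'xx^\top]+\frac\lambda2I$. Differentiating in $W$ gives
$$\nabla L(W)=2WS,\qquad \tfrac12\nabla^2L(W)[U,U]\le\operatorname{tr}(USU^\top)+2\beta\,\mathbb E_n\langle Wx,Ux\rangle^2. \tag{2}$$
By convexity, for a network $V$ of any width,
$$L(W)-L(V)\le\langle S,\,W^\top W-V^\top V\rangle. \tag{3}$$

The lower bounds use three standard facts.

**(F1)** If $z$ is uniform on the unit sphere of $\mathbb R^q$ and $\Delta$ is symmetric, then
$$\mathbb E(z^\top\Delta z)^2=\frac{(\operatorname{tr}\Delta)^2+2\|\Delta\|_F^2}{q(q+2)}.$$

**(F2)** For $q\ge k$, the smallest singular value of a $k\times q$ standard Gaussian matrix is at least $\sqrt q-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F3)** If $\psi_1,\dots,\psi_n\in\mathbb R^D$ are i.i.d., $\mathbb E\psi\psi^\top=I$ and $\|\psi\|^2\le B$, then $\mathbb E_n\psi\psi^\top\succeq\frac12I$ with probability at least $1-De^{-n/(8B)}$ (matrix Chernoff bound; Tropp, 2015).

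## 3 Narrow Networks Have Good Local Minima

We begin with the unmodified objective.

**Theorem 3.1.** *For any data set and any $k\ge1$, let $W\in\mathbb R^{k\times d}$ be a second-order point of $L$. Then for every network $V$ of any width,*
$$L(W)\le L(V)+\frac{2\beta s\,\|W\|_F^2\|V\|_F^2}{k^2}.$$

The error is proportional to $\|W\|_F^2$, so weight decay absorbs it once $k^2\gtrsim\beta s\|V\|_F^2/\lambda$. For this reason, Section 4 will need no assumption on the norm of $W$.

To gain another factor of $k$, define
$$L^\sharp(W)=L(W)+\frac\gamma2N(W)^2,\qquad N(W)=\sum_{j=1}^k\Big(1+\frac jk\Big)\|w_j\|^2,\qquad\gamma=\frac{80\beta b^4}{k^3}.$$
The penalty is deterministic and depends on the data only through $b$.

**Theorem 3.2.** *For any data set and any $k\ge2$, let $W$ be a second-order point of $L^\sharp$. Then for every network $V$ of any width,*
$$L(W)\le L(V)+\frac{80\beta b^4\|V\|_F^4}{k^3}. \tag{4}$$
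*If instead $\|\nabla L^\sharp(W)\|_F\le\gamma\rho^3/(4k)$ and $\nabla^2L^\sharp(W)\succeq-\frac14\gamma\rho^2I$ for some $\rho>0$, then (4) holds with the additional error $84\beta b^4\rho^2(\|V\|_F^2+\rho\|W\|_F)$.*

The tolerances are polynomial, so the theorem applies to the approximate points that local search methods return. Since $L^\sharp$ is coercive, it has a minimizer, and we obtain an approximation result.

**Corollary 3.1.** *For any data set and $k\ge2$, some network $W$ of width $k$ satisfies (4) for all $V$.*

One might hope that gradient methods reach the faster rate without help. The next theorem shows that they need not. From here on, $c>0$ and $k_0$ denote absolute constants, which we have not optimized.

**Theorem 3.3.** *Let $\ell(\hat y,y)=\frac12(\hat y-y)^2$ and $k\ge k_0$. There is a data set with $n=256k$ and $\|x_i\|\le2$, labeled exactly by a two-neuron network $V$ with $\|V\|_F^2\le18$, with the following property. For any $\lambda\ge0$ and $0<\sigma\le k^{-5}$, run gradient flow on $L$ at width $k$ from i.i.d. $\mathcal N(0,\sigma^2)$ weights. With probability at least $1-e^{-ck^{1/3}}$,*
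$$L_{tr}(W(t))\ge c\,k^{-2}\qquad\text{for all }t\ge0.$$

Here $k$ is far above $\sqrt{2n}$. The perturbation in the theorem of Du and Lee therefore cannot be replaced by the randomness of the initialization.

## 4 Narrow Networks Generalize

Now let the samples be i.i.d. with $\|x\|\le b$, and let $\ell$ also be $G$-Lipschitz in its first argument.

**Theorem 4.1.** *Suppose $V$ minimizes $L_{te}$ over networks of all widths and $\|V\|_F\le M$, where $M>0$. For $\delta\in(0,1)$ put*
$$\kappa=\frac{\beta b^2M^2}{G},\qquad\xi=\frac{2Gb^2\big(2+\sqrt{2\log(2/\delta)}\big)}{\sqrt n},\qquad\lambda=8\xi .$$
*With probability at least $1-\delta$, the bounds*
$$\|W\|_F\le3M,\qquad L_{te}(W)\le L_{te}(V)+17\xi M^2$$
*hold for*

*(a) every second-order point of $L$, provided $k\ge\kappa^{1/2}n^{1/4}$;*

*(b) every second-order point of $L^\sharp$, provided $k\ge\max\{2,(5\kappa)^{1/3}n^{1/6}\}$.*

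The labels need not be realizable, and $d$ does not appear. Both exponents are optimal, as the next theorem shows.

**Theorem 4.2.** *Let $k\ge k_0$. Let $\ell$ be a convex $C^2$ function of $\hat y-y$ that equals $\frac12(\hat y-y)^2$ when $|\hat y-y|\le15$.*

*(a) There is a distribution with $\|x\|\le2$, labeled exactly by a width-$k$ network $V$ with $\|V\|_F^2\le18$, such that for each $n\ge k^4$ the following holds with probability at least $0.9$. For every $\lambda\ge0$ and every $0\preceq C\preceq ck^{-4}I$, the loss $L_C$ has a local minimum $W$ of width $k$ with $L_{te}(W)\ge ck^{-2}$. For $\lambda=0$, it also satisfies $\|W\|_F^2\le7$ and $L_{tr}(W)\ge ck^{-2}$.*

*(b) There is a distribution with $\|x\|=1$, labeled exactly by a network $V$ with $\|V\|_F=1$, on which every network of width $k$ has $L_{te}\ge1/(32k^3)$.*

The loss can be chosen Lipschitz with $\beta=1$, so these examples satisfy the assumptions of Theorem 4.1. By part (a), when $k=o(n^{1/4})$ some local minimum has test loss much larger than $n^{-1/2}$, however $\lambda$ is tuned. By part (b), when $k=o(n^{1/6})$ the same is true of every network. The last sentence of part (a) shows that Theorem 3.1 is sharp.

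## 5 Proofs

### 5.1 Proof of Theorem 3.1

Let $h\in\mathbb R^d$ be a unit vector. If $\operatorname{rank}W<k$, choose a unit vector $z$ with $W^\top z=0$. Taking $U=zh^\top$ in (2) gives $h^\top Sh\ge0$.

Otherwise let $W=\sum_{j=1}^k\sigma_jz_jv_j^\top$ be a singular value decomposition. Taking $U=z_jh^\top$ gives
$$-h^\top Sh\le2\beta\sigma_j^2\,\mathbb E_n\langle v_j,x\rangle^2\langle h,x\rangle^2 .$$
Divide by $\sigma_j^2$ and sum over $j$. Since $\sum_j\langle v_j,x\rangle^2\le\|x\|^2$,
$$(-h^\top Sh)\sum_j\sigma_j^{-2}\le2\beta\,\mathbb E_n\|x\|^2\langle h,x\rangle^2\le2\beta s .$$
By Cauchy–Schwarz, $\sum_j\sigma_j^{-2}\ge k^2/\|W\|_F^2$. In both cases, therefore, $S\succeq-2\beta sk^{-2}\|W\|_F^2\,I$. Since $WS=0$, inequality (3) finishes the proof. ∎

### 5.2 Proof of Theorem 3.2

It suffices to prove the approximate statement and let $\rho\to0$. Put $\theta_j=1+j/k$ and $\nu=\gamma N(W)$. The gradient of $L^\sharp$ in $w_j$ is $2(S+\nu\theta_jI)w_j$. Moving only $w_j$, in a unit direction $h$, gives
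$$h^\top Sh+\nu\theta_j+2\gamma\theta_j^2\langle w_j,h\rangle^2+2\beta\,\mathbb E_n\langle w_j,x\rangle^2\langle h,x\rangle^2\ge-\frac{\gamma\rho^2}8. \tag{5}$$

**Some neuron is small.** Suppose that $\|w_j\|>\rho$ for all $j$. Then $\gamma\rho^2\le\nu/k$, and the unit vectors $v_j=w_j/\|w_j\|$ satisfy
$$\|(S+\nu\theta_jI)v_j\|\le\frac{\nu}{8k^2}.$$
Since $S$ is symmetric and $|\theta_i-\theta_j|\ge1/k$, we get $|\langle v_i,v_j\rangle|\le1/(4k)$ for $i\ne j$. The Gram matrix of the $v_j$ thus has norm at most $5/4$, so $\sum_j\langle v_j,x\rangle^2\le\frac54\|x\|^2$.

Apply (5) with $h=v_i$ and $i>j$. The first two terms sum to at most $-\nu(i-j)/k+\nu/(8k^2)$. The third is at most $\nu/(4k^2)$, because $\gamma\theta_j\|w_j\|^2\le\nu$. The right side is at least $-\nu/(8k)$. For $k\ge2$ the three errors total at most $5\nu/(16k)$, so
$$\frac{11\nu(i-j)}{16k}\le2\beta\|w_j\|^2\,\mathbb E_n\langle v_j,x\rangle^2\langle v_i,x\rangle^2 .$$
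Let $m_j=\sum_{i>j}\mathbb E_n\langle v_j,x\rangle^2\langle v_i,x\rangle^2$. Summing over $i>j$, and using the bound on the Gram matrix, gives
$$\frac{11\nu(k-j)^2}{32k}\le2\beta\|w_j\|^2m_j,\qquad\sum_jm_j\le\frac{25}{32}b^4 .$$
Take square roots in the first inequality, sum over $j$, and apply Cauchy–Schwarz. We obtain
$$\nu\le\frac{200\,\beta b^4\|W\|_F^2}{11\,k(k-1)^2}\le\frac{800\,\beta b^4\|W\|_F^2}{11\,k^3}<\gamma\|W\|_F^2\le\nu,$$
a contradiction.

**A small neuron certifies near-optimality.** Choose $j$ with $\|w_j\|\le\rho$. Since $\gamma\le10\beta b^4$, inequality (5) gives $S\succeq-(2\nu+84\beta b^4\rho^2)I$. Moreover,
$$\langle S,W^\top W\rangle=\tfrac12\langle\nabla L^\sharp(W),W\rangle-\nu N(W)\le\beta b^4\rho^3\|W\|_F-\nu N(W).$$
Substitute both bounds into (3). The terms without $\rho$ add up to $\gamma N(W)\big(2\|V\|_F^2-N(W)\big)$, which is at most $\gamma\|V\|_F^4$. ∎

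### 5.3 Proof of Theorem 3.3

We first describe a family of instances, which Section 5.5 will also use. For an integer $q$, set
$$\tau=\tfrac14,\qquad\alpha=\tfrac1{32q},\qquad\eta=\tfrac1{2000},\qquad\epsilon=\eta\alpha .$$
Let $z\in\mathbb R^q$ be a symmetric random unit vector with $\mathbb Ezz^\top=I/q$, and let $\chi$ be an independent uniform sign. Inputs lie in $\mathbb R^{q+3}$ and have four equally likely types.

| Type | $x$ | $y$ |
|---|---|---|
| 1 | $(z,0,0,0)$ | $\alpha$ |
| 2 | $(z,1,\chi\tau,0)$ | $\alpha+1$ |
| 3 | $(0,0,\tau\sqrt\epsilon,0)$ | $\epsilon$ |
| 4 | $(0,0,0,\sqrt\epsilon)$ | $\epsilon$ |

The labels are produced by the $q$ neurons $(\sqrt\alpha\,e_j,0,0,0)$ together with $(0,0,1/\tau,1)$. Their total squared norm is below $18$.

Split $W=[A,g,u,v]$ into columns, where $A=[a_1,\dots,a_q]$, and put $m=\|g\|^2+\tau^2\|u\|^2-1$. Terms of different parity in $z$ or $\chi$ are orthogonal, so
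$$\begin{aligned}8\,\mathbb E\ell={}&\mathbb E(\|Az\|^2-\alpha)^2+\mathbb E(\|Az\|^2-\alpha+m)^2+\tfrac4q\|A^\top g\|^2\\&+\tfrac{4\tau^2}q\|A^\top u\|^2+4\tau^2\langle g,u\rangle^2+\epsilon^2(\tau^2\|u\|^2-1)^2+\epsilon^2(\|v\|^2-1)^2 .\end{aligned} \tag{6}$$
A perfect fit needs a large $u$. We will show that $g$ and $A$ grow first and span $\mathbb R^k$, after which the cross terms keep $u$ small. The column $v$ serves only to handle large $\lambda$.

Take $q=16k$ and $z$ uniform on $\{\pm e_j\}$. With repetitions, this distribution is a data set of $16q=256k$ points. The first $q$ teacher neurons can be replaced by the single neuron $(\sqrt\alpha\,\mathbf 1,0,0,0)$.

**Initialization.** Put $\omega=\sigma\sqrt k\le k^{-4}$, $\Lambda=\log(1/\omega)$ and $\phi_0=k^{-1/3}$. A hat denotes normalization to unit length. Define
$$p_j=\|a_j\|^2,\qquad p=\tfrac1q\textstyle\sum_jp_j,\qquad\phi_j=\langle\hat a_j,\hat g\rangle,\qquad\phi=\max_j|\phi_j| .$$
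By Gaussian concentration and (F2), with probability at least $1-e^{-ck^{1/3}}$ the following hold at time zero: all columns have norm in $[\omega/2,2\omega]$, $\phi\le\phi_0$, and $\sum_j\hat a_j\hat a_j^\top\succeq I$. We work on this event. Asymptotic notation refers to $k\to\infty$ and is uniform in $\sigma$, $\lambda$ and time.

**Equations of motion.** Rescale time so that $W'=-2\nabla L$. With $\mu=2\lambda$, $r=p-\alpha+m$ and $Q=\frac2qAA^\top+2gg^\top$, formula (6) gives
$$\begin{aligned}a_j'&=-\Big[\tfrac{2(p_j-\alpha)+m}q+\mu\Big]a_j-\tfrac2q(gg^\top+\tau^2uu^\top)a_j,\\ g'&=-(r+\mu)g-\big(\tfrac2qAA^\top+2\tau^2uu^\top\big)g,\\ u'&=-\big[\tau^2r+\mu+\tau^2\epsilon^2(\tau^2\|u\|^2-1)\big]u-\tau^2Qu,\\ v'&=-\big[\epsilon^2(\|v\|^2-1)+\mu\big]v .\end{aligned}$$
If $\lambda\ge4\epsilon^2$, then $\|v\|$ never increases, and $L_{tr}\ge\epsilon^2/16$ at all times. So assume $\lambda<4\epsilon^2$, which implies $\mu\le\alpha^2$.

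Each column solves a homogeneous linear equation, so none of them vanishes. The norms obey
$$(\log\|a_j\|)'=-\tfrac{2(p_j-\alpha)+m}q-\mu-E_j,\qquad(\log\|g\|)'=-r-\mu-E_0, \tag{7}$$
where $0\le E_j\le\frac2q\|g\|^2\phi^2+\|u\|^2$ and $0\le E_0\le2p\phi^2+\|u\|^2$. The directions obey
$$\big\|\hat a_j'+\tfrac2q\|g\|^2\phi_j(\hat g-\phi_j\hat a_j)\big\|\le\tfrac12\|u\|^2,\qquad\|\hat g'\|\le2p\phi+\tfrac12\|u\|^2. \tag{8}$$
Hence, almost everywhere,
$$\phi'\le-\tfrac2q\|g\|^2(1-\phi^2)\phi+2p\phi+\|u\|^2. \tag{9}$$
Let $T$ be the first time at which $\|u(t)\|^2$ or $\int_0^t\|u\|^2$ reaches $\omega$. All estimates below are on $[0,T)$. We will prove that $T=\infty$.

**Step 1: $g$ grows first.** Let $t_1$ be the first time with $\|g\|^2=\frac12$, or $T$ if that comes earlier. While $t\le t_1$ and $p\le\omega$, equation (7) gives
$$(\log\|g\|)'\ge\tfrac13,\qquad|(\log\|a_j\|)'|\le3/q.$$
This period lasts at most $4\Lambda$, so during it $\omega^3\le p_j\le\omega/2$. The condition $p\le\omega$ therefore persists up to $t_1$. It follows that $t_1\le4\Lambda$, $\int_0^{t_1}\|g\|^2\le1$ and $\int_0^{t_1}p=o(\phi_0^2)$. By (9), $\phi\le(1+o(1))\phi_0$ on $[0,t_1]$.

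**Step 2: an invariant region.** We claim that after $t_1$,
$$\tfrac12\le\|g\|^2\le2,\qquad p\le4\alpha,\qquad\phi\le2\phi_0. \tag{10}$$
While (10) holds, $(\log\|g\|)'=1-\|g\|^2+o(1)$, so $\|g\|^2$ cannot leave its interval. In particular, $\frac1q\log\|g\|$ varies by $o(1)$. Next, (7) and $\sum_jp_j^2\ge qp^2$ give
$$\big(\tfrac12\log p-\tfrac1q\log\|g\|\big)'\le\frac{\alpha-p+E_0}q .$$
Since $E_0=o(\alpha)$, this is negative when $p\ge2\alpha$. Hence $p\le(2+o(1))\alpha$. Finally, (9) gives $\phi'\le-\phi/(2q)+\|u\|^2$, so $\phi\le(1+o(1))\phi_0$. The claim follows by continuity.

The last differential inequality also gives $\int_{t_1}^T\phi\le4q\phi_0$. Together with Step 1, this yields
$$\int_0^T\Big(\frac{\|g\|^2}q+p\Big)\phi=O(\phi_0). \tag{11}$$
Consequently $\int_0^TE_0$ and $\int_0^TE_j$ are $o(1)$, and $\hat g$ moves a total distance $O(\phi_0)$.

**Step 3: $A$ fills the remaining directions.** After $t_1$, whenever $p_j\le\alpha/4$,
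$$\big(\log\|a_j\|-\tfrac1q\log\|g\|\big)'\ge\frac{\alpha-2p_j+p}q-\mu-E_j\ge15\alpha^2-E_j .$$
Since $p_j(t_1)\ge\omega^3$, it follows that $p_j\ge\alpha/8$ for all $j$ from time $t_2=t_1+\Lambda/\alpha^2$ on. We claim that
$$Q(t)\succeq4\alpha^2I\qquad\text{for }t\ge t_2. \tag{12}$$
Let $h$ be a unit vector. If $|\langle h,\hat g(t)\rangle|\ge\phi_0$, then $h^\top Qh\ge\phi_0^2\ge4\alpha^2$.

Otherwise $|\langle h,\hat g\rangle|=O(\phi_0)$ throughout $[0,t]$. By (8) and (11), each $\langle h,\hat a_j\rangle$ has changed by $O(\phi_0^2)$ since time zero. As $\sqrt q\,\phi_0^2=o(1)$, we get $\sum_j\langle h,\hat a_j(t)\rangle^2\ge\frac12$. Thus $h^\top Qh\ge\frac2q\cdot\frac\alpha8\cdot\frac12=4\alpha^2$, which proves (12).

**Step 4: $u$ stays small.** At all times,
$$\big(\log\|u\|-\tau^2\log\|g\|\big)'\le\tau^2\big(\epsilon^2+E_0-\hat u^\top Q\hat u\big).$$
Integrate, using $\tau^2=\frac1{16}$, $\|g(t)\|/\|g(0)\|\le3/\omega$, $\epsilon^2t_2\le\Lambda$ and (12). This gives
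$$\|u(t)\|\le3\,\omega^{7/8}\exp\big(-\alpha^2(t-t_2)_+/8\big).$$
Both $\|u\|^2$ and its integral are therefore $O(k^2\Lambda\,\omega^{7/4})=o(\omega)$, so $T=\infty$. The type 3 term in (6) now gives $L_{tr}\ge\epsilon^2/16$ at all times. Since $\epsilon=\eta/(512k)$, the theorem follows. ∎

### 5.4 Proof of Theorem 4.1

Regard $L_{tr}$ and $L_{te}$ as convex functions of $X=W^\top W$. Put $X_*=V^\top V$ and $R=9M^2$. With independent signs $\chi_i$, the class $\{x\mapsto x^\top Xx:X\succeq0,\ \operatorname{tr}X\le R\}$ has Rademacher complexity at most
$$\frac Rn\,\mathbb E_\chi\Big\|\sum_i\chi_ix_ix_i^\top\Big\|_F\le\frac{Rb^2}{\sqrt n}.$$
The functions $\ell(x^\top Xx,y)-\ell(0,y)$ are bounded by $GRb^2$ in absolute value. Apply symmetrization, contraction and McDiarmid's inequality to both tails. With probability at least $1-\delta$, every $X\succeq0$ with $\operatorname{tr}X\le R$ satisfies
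$$L_{te}(X)-L_{te}(X_*)\le L_{tr}(X)-L_{tr}(X_*)+\xi R. \tag{13}$$

Note that $\lambda\ge32Gb^2/\sqrt n$. In case (a), this gives $2\beta sM^2/k^2\le\lambda/4$. In case (b), it gives $\gamma M^2\le\lambda/2$. Theorem 3.1 or Theorem 3.2, respectively, then shows that $X=W^\top W$ satisfies
$$L_{tr}(X)+\tfrac\lambda4\operatorname{tr}X\le L_{tr}(X_*)+\lambda M^2. \tag{14}$$

We now use the usual localization argument for convex losses. Inequality (14) also holds at $X_*$, hence on the segment from $X_*$ to $W^\top W$. If $\|W\|_F^2\ge R$, the segment contains a point $X$ of trace $R$. There, (13) and (14) give
$$0\le L_{te}(X)-L_{te}(X_*)\le\lambda M^2-\tfrac\lambda4R+\xi R=-\xi M^2,$$
which is impossible. So $\|W\|_F<3M$. Now (13) and (14) bound the excess test loss by $\lambda M^2+\xi R=17\xi M^2$. ∎

### 5.5 Proof of Theorem 4.2

**Part (a).** Use the instance of Section 5.3 with $q=k-1$ and $z$ uniform on the sphere. The teacher then has width $k$. Choose $c$ small enough that $C\preceq\epsilon^4I$.

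*The sample.* Let $\mathcal E$ be the space of quadratic forms restricted to inputs of types 1 and 2 and extended by zero. Let $\widehat\Sigma=\frac1n\sum_{i\text{ of type }1}z_iz_i^\top$. With probability at least $0.9$, each type makes up at least $1/8$ of the sample, and
$$\Big\|\widehat\Sigma-\frac I{4q}\Big\|_F\le\frac5{\sqrt n},\qquad\mathbb E_ne^2\ge\tfrac12\mathbb Ee^2\quad\text{for all }e\in\mathcal E. \tag{15}$$
The first bound is Markov's inequality, since the squared norm has mean at most $1/(4n)$.

For the second, let $\psi(x)$ list an orthonormal basis of $\mathcal E$, whose dimension is $D\le(k+1)^2$. Rotating $z$ and flipping $\chi$ preserve both $\mathcal E$ and the distribution. Hence $\|\psi(x)\|^2$ is constant on each type. Its mean is $D$, so it is at most $4D$, and (F3) applies.

*Large weight decay.* Suppose $\lambda\ge4\epsilon^2$, and let $W$ be a global minimum of $L_C$. Since $L_C(0)\le1$, we have $\|W\|_F^2\le1/(2\epsilon^2)$.

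Setting $v=0$ saves at least $2\epsilon^2\|v\|^2$ in weight decay. It costs at most $\epsilon^2\|v\|^2$ in training loss, and at most $\epsilon^4\|W\|_F^2\le\epsilon^2/2$ in the perturbation. Minimality forces $\|v\|^2\le\frac12$, so inputs of type 4 give $L_{te}(W)\ge\epsilon^2/32$.

*Small weight decay.* Suppose $\lambda<4\epsilon^2$. Put $\zeta=2\lambda q$ and $\alpha_0=\alpha-\zeta\ge\alpha/2$. Let $J(v)$ be the part of $L$ consisting of the type 4 loss and the decay on $v$. Choose $W_0$ with
$$A^\top A=\alpha_0I,\qquad A^\top g=0,\qquad\|g\|^2=1+\zeta,\qquad u=0,$$
and with $v$ a minimizer of $J$, so that $\|v\|\le1$. Its residual is $-\zeta$ on type 1 and $0$ on type 2.

For a general $W$, put $\Delta=A^\top A-\alpha_0I$ and $m_0=m-\zeta$. Let $e\in\mathcal E$ be the restriction of $f(\cdot,W)-f(\cdot,W_0)$, and let $H=4\mathbb Ee^2$. As in (6),
$$H=\mathbb E(z^\top\Delta z)^2+\mathbb E(z^\top\Delta z+m_0)^2+\tfrac4q\|A^\top g\|^2+\tfrac{1}{4q}\|A^\top u\|^2+\tfrac14\langle g,u\rangle^2 .$$
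By (F1), $\|\Delta\|_F\le q\sqrt H$. Also $|m_0|\le2\sqrt H$.

Set $H_0=\eta^2\alpha^4$ and consider the compact set
$$\mathcal K=\{W:\ H\le H_0,\ \|u\|\le1,\ \|v\|\le2\},$$
which contains $W_0$. On $\mathcal K$ we have $\|W\|_F^2\le7$, so all residuals lie in the range where $\ell$ is quadratic. We also have
$$\|\Delta\|_2/\alpha_0\le\eta,\qquad\|A^\top g\|/\sqrt{\alpha_0}\le\eta,\qquad\|g\|^2\ge0.9.$$
Hence $P=[A/\sqrt{\alpha_0},\,g]$ satisfies $P^\top P\succeq\frac12I$. This matrix is *square*, so $PP^\top\succeq\frac12I$ as well, and
$$\|u\|^2\le2\|P^\top u\|^2\le\frac{H}{2\alpha^2}<1. \tag{16}$$

Expanding the loss on $\mathcal K$ gives
$$L(W)-L(W_0)\ge\tfrac12\mathbb E_ne^2-\zeta\langle\widehat\Sigma,\Delta\rangle+\tfrac\lambda2(\operatorname{tr}\Delta+m_0)-\epsilon^2\tau^2\|u\|^2+J(v)-\min J .$$
Since $\zeta/(4q)=\lambda/2$, the mean of $\widehat\Sigma$ cancels the trace term. By (15) and $n\ge q^4$, the second and third terms together are at least
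$$-11\lambda\sqrt H\ge-44\eta H_0.$$
By (16), the fourth term is at least $-\eta^2H_0$. The perturbation contributes at least $-\langle C,W_0^\top W_0\rangle\ge-3\eta^2H_0$. Altogether,
$$L_C(W)-L_C(W_0)\ge\frac H{16}-\frac{H_0}{32}+J(v)-\min J .$$
The right side is positive if $H=H_0$. It is also positive if $\|v\|=2$, because then $J(v)-J(0)\ge\epsilon^2/2$.

Together with (16), this shows that a minimizer of $L_C$ over $\mathcal K$ lies in the interior of $\mathcal K$. It is therefore a local minimum. Since $\|u\|\le1$, inputs of type 3 give $L_{te}\ge\epsilon^2/32$ and $L_{tr}\ge\epsilon^2/32$.

**Part (b).** Let $d=2k$, let $x$ be uniform on the unit sphere, and let $V=I/\sqrt d$. For any $W$ of width $k$, the matrix $\Delta=W^\top W-I/d$ has at least $k$ eigenvalues equal to $-1/d$. Hence $\|\Delta\|_F^2\ge1/(4k)$.

The residual is $x^\top\Delta x$. If $\|\Delta\|_2>1$, replace $\Delta$ by $\Delta/\|\Delta\|_2$. This does not increase the loss of the residual, and it preserves the bound $\|\Delta\|_F^2\ge1/(4k)$. The loss is now quadratic, and (F1) gives
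$$L_{te}(W)\ge\frac{\|\Delta\|_F^2}{d(d+2)}\ge\frac1{16k^2(k+1)}\ge\frac1{32k^3}.\qquad∎$$

## 6 Conclusion and Future Works

Well below the width at which spurious local minima disappear, they already cost less than the statistical error. We determined their worst-case cost, $k^{-2}$, and the cost of limited width itself, $k^{-3}$. Gradient flow can suffer the difference, and a small symmetry-breaking penalty removes it.

Theorem 3.3 concerns noiseless dynamics on a symmetric data set. We do not know whether the noise of stochastic gradient descent recovers the rate $k^{-3}$ in polynomial time without the penalty. It would also be useful to find the sharp exponents for specific input distributions, such as the Gaussian.
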